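# A Kraft Inequality for Stable Linear Chains of Kinematic Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an infinite chain of cars in serial pursuit, with state space $\ell^\infty$, the worst gap decays like $t^{-1/2}$. We determine how far this can be improved by linear time-invariant controllers that have uniformly bounded coefficients, measure relative positions within a fixed range, and exchange no messages. If the controllers are memoryless or uniformly exponentially stable, no tuning gives $o(t^{-1/2})$. In general, let $T_k$ be the time the gaps take to settle below $2^{-k}$, in the worst case over unit initial states of cars and controllers. If the chain is stable, and the cars taken one at a time are uniformly stable, then $\sum_k 2^k/T_k<\infty$. Conversely, any deadlines satisfying this inequality are met, for large $k$, by serial pursuit with one first-order filter per car. So in this stable class the rate $t^{-1}(\log t)^{1+\varepsilon}$ is attainable and $t^{-1}\log t$ is not.

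## 1 Introduction

An infinite chain of vehicles is a model for a formation so long that its ends play no role. Feintuch and Francis [1] argued that its state should be measured in $\ell^\infty$. They analysed two control laws in that space and left $\ell^\infty$-optimal design open. Here we take up the design problem for the quantity their Theorem 3 controls, the largest gap between neighbours.

Car $n\in\mathbb Z$ has position $q_n$ and obeys $\dot q_n=u_n$. Write $g_n=q_{n-1}-q_n$ for its gap. Serial pursuit is the law $u_n=g_n$. Under it the gaps tend to zero uniformly over bounded sets of initial positions [1], and the exact rate is $t^{-1/2}$ [2]. Information travels along a chain at bounded speed, which suggests $t^{-1}$ as the limit for any local law. Which rates in between can be had? Two examples indicate the answer.

**Example 1.** Let each car look $r$ places in both directions and use its own gains:
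$$u_n=\sum_{0<|i|\le r}k_{ni}(q_{n+i}-q_n).$$
The gains are bounded but otherwise arbitrary, and may be negative. This freedom doesn't help: by Theorem 1, the worst gap is never $o(t^{-1/2})$.

**Example 2.** Return to serial pursuit, but pass the gap through a filter:
$$u_n=\frac{s+a_n}{s+2a_n}\,g_n,\qquad 0<a_n\le 1 .$$
Its gain lies between $1/2$ and $1$ at every frequency. For each $k\ge1$ let $p_k$ be the power of two in $[2k^2,4k^2)$, and set $a_n=2^{-k}$ on one residue class modulo $p_k$. The classes can be chosen disjoint. Set $a_n=1$ elsewhere. Section 4 shows that the gaps are now $O(t^{-1}\log^2t)$.

In Example 2 each tolerance $2^{-k}$ is served by its own fraction of the cars, and the fractions can total at most one. This leads to the constraint
$$\sum_{k\ge1}\frac{2^k}{T_k}<\infty \tag{1}$$
on the settling times $T_k$. It has the form of Kraft's inequality for prefix codes.

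One might expect (1) to be a defect of this particular design. Our main result is that it binds every linear time-invariant design with bounded coefficients, finite sensing range and no messages, provided the chain and the individual cars are uniformly stable. The controllers may have any finite orders and may differ from car to car. Settling times are worst cases over initial states, including those of the controllers. Since (1) is also sufficient, the attainable rates in this class are completely determined (Theorem 4).

Related work is discussed in Section 6.

## 2 Mathematical Preliminaries

### 2.1 Chains, Gaps, and Stability

For finite vectors $|\cdot|$ is the maximum norm, and for finite matrices it is the induced norm. The $\ell^\infty$ norm and its induced norm are written $\|\cdot\|$. The right shift is $U$, so $g=(U-I)q$. The vector of all ones is $\mathbf 1$.

Fix a range $r\ge1$. Car $n$ measures $y_n=(q_{n+i}-q_n)_{0<|i|\le r}$ and obeys
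$$\dot q_n=H_nz_n+K_ny_n,\qquad \dot z_n=F_nz_n+G_ny_n. \tag{2}$$
The controller state $z_n$ has any finite dimension, possibly zero and possibly unbounded in $n$. We call (2) a **chain** if the real matrices $F_n,G_n,H_n,K_n$ have norms bounded uniformly in $n$. With $x_n=(q_n,z_n)$, a chain takes the form $\dot x=Ax$, where $A$ is bounded on $\ell^\infty$.

Let $Dx=g$. The **worst gap** and the **settling times** are
$$\gamma(t)=\|De^{At}\|,\qquad T_k=\inf\{T\ge0:\ \gamma(t)\le2^{-k}\text{ for all }t\ge T\},\quad k\ge1 .$$
The function $\gamma$ is continuous and $\gamma(0)=2$, so $0<T_k\le\infty$.

We call a chain **stable** if there is an $M\ge1$ with the following two properties.

**(S1)** $\|e^{At}\|\le M$ for all $t\ge0$.

**(S2)** For every $n$, if the neighbours' positions in (2) are regarded as continuous inputs, then
$$|x_n(t)|\le M\max\Big\{|x_n(0)|,\ \max_{0\le s\le t,\ 0<|i|\le r}|q_{n+i}(s)|\Big\}.$$

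The first concerns the whole chain, and the second each car's own loop. Serial pursuit and the symmetric chain of [1] satisfy both with $M=1$.

### 2.2 Weighted Norms

All our operators are given by matrices. The induced norm is the supremum of the absolute row sums, for real and complex vectors alike.

Index the scalar coordinates of $x$ by $\alpha,\beta$, and let $\bar\alpha$ be the car to which $\alpha$ belongs. The coordinate $q_n$ is given the index $n$. For $\kappa\ge0$ define
$$\|P\|_\kappa=\sup_\alpha\sum_\beta|P_{\alpha\beta}|e^{\kappa|\bar\alpha-\bar\beta|},\qquad [P]_\kappa=\sup_n\sum_\beta|P_{n\beta}|e^{\kappa|n-\bar\beta|}.$$
Thus $[P]_\kappa$ sees only the position rows. The norm $\|\cdot\|_\kappa$ is submultiplicative, and $\|A\|_\kappa\le e^{\kappa r}\|A\|$. Hence
$$1\le[e^{At}]_\kappa\le\|e^{At}\|_\kappa\le\exp\big(e^{\kappa r}\|A\|t\big). \tag{3}$$
The first inequality holds because $q=\mathbf 1$, $z=0$ is an equilibrium. The Cauchy–Schwarz inequality gives
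$$\|P\|_\kappa^2\le\|P\|\,\|P\|_{2\kappa}. \tag{4}$$

### 2.3 A Maximum Principle

The next lemma is standard. Inequalities between vectors are componentwise.

**Lemma 1.** *Let $R$ be a bounded matrix with nonnegative off-diagonal entries and $R\mathbf 1\le0$.*

1. *If $\dot\eta=R\eta+f$ and $\pm f(t)\le-cR\mathbf 1$ for all $t$, then*
$$\pm\eta(t)\le\|\eta(0)\|\,e^{Rt}\mathbf 1+c\,(\mathbf 1-e^{Rt}\mathbf 1).$$
2. *If $h\in\ell^\infty$, $h\ge0$ and $Rh\le-\mathbf 1$, then $e^{Rt}\mathbf 1\le h/t$ for $t>0$.*

**Proof.** The matrix $R+\|R\|I$ has nonnegative entries, and therefore so does $e^{Rt}$. Part 1 follows by variation of constants. For part 2, $e^{Rt}\mathbf 1$ is nonincreasing, so
$$te^{Rt}\mathbf 1\le\int_0^te^{Rs}\mathbf 1\,ds\le-\int_0^te^{Rs}Rh\,ds=h-e^{Rt}h\le h.\qquad∎$$

## 3 Chains with Short Memory

We begin with controllers whose time constants are bounded. The chain need not be stable.

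**Theorem 1.** *Suppose the controllers of a chain are memoryless or, more generally, that $|e^{F_nt}|\le be^{-\mu t}$ for all $n$ and $t\ge0$, where $b,\mu>0$. Then there is a $c>0$ such that*
$$\int_0^t\gamma(s)\,ds\ge\sqrt{1+ct}-1,\qquad t\ge0 .$$
*In particular, $\gamma(t)$ is not $o(t^{-1/2})$.*

For identical cars one would test the chain on long waves $e^{j\omega n}$. The following lemma supplies a substitute for the phase $n$.

**Lemma 2.** *Let $(B\phi)_n=\sum_{0<|i|\le r}k_{ni}(\phi_{n+i}-\phi_n)$, with bounded real coefficients. For every $\varepsilon>0$ there is a real $\phi\in\ell^\infty$ such that*
$$\|(U-I)\phi\|=1,\qquad\|(U-I)B\phi\|\le\varepsilon .$$

**Proof.** Put $\Lambda=\sup_n\sum_i|i|\,|k_{ni}|$, so that $\|B\phi\|\le\Lambda\|(U-I)\phi\|$. Choose a positive integer $L\ge\Lambda/\varepsilon$ and set $N=4rL$.

Let $\mathcal V$ be the $N$-dimensional space of real sequences that vanish for $n\le0$ and are constant for $n\ge N$. For $\phi\in\mathcal V$, the sequence $B\phi$ is supported in $[1-r,N+r-1]$. Let $\mathcal S$ be the span of the $2r$ tent functions
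$$n\mapsto\max\{0,\ 1-|n-(2m-1)L|/L\},\qquad m=1,\dots,2r .$$
Their supports lie in $[1,N]$ and are separated by zeros. So every $v\in\mathcal S$ satisfies $\|(U-I)v\|\le\|v\|/L$.

The map $(\phi,v)\mapsto B\phi-v$ sends $\mathcal V\times\mathcal S$, of dimension $N+2r$, into a space of dimension $N+2r-1$. Take a nonzero pair in its kernel. Then $\phi\ne0$, and since $\phi_0=0$ we can normalize so that $\|(U-I)\phi\|=1$. Now $B\phi\in\mathcal S$, so $\|(U-I)B\phi\|\le\Lambda/L\le\varepsilon$. ∎

**Proof of Theorem 1.** Since $|F_n^{-1}|\le b/\mu$, the DC gains $K_n^0=K_n-H_nF_n^{-1}G_n$ are bounded. Let $B$ have these gains as its coefficients.

Fix $t\ge0$ and $0<\omega\le1$. The constants implied by $O(\cdot)$ below depend only on the chain. Apply Lemma 2 with $\varepsilon=\omega/(2+2t)$, and put $v=B\phi$ and $\psi(s)=\phi+sv$. Then $\|v\|\le\Lambda$, and for $0\le s\le t$,
$$\tfrac12\le\|(U-I)\psi(s)\|\le\tfrac32,\qquad\|B\psi(s)-v\|\le\Lambda\omega . \tag{5}$$

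Define a complex trial trajectory $x(s)$ by
$$q_n=e^{j\omega\psi_n},\qquad z_n=-F_n^{-1}G_ny_n .$$
For $|i|\le r$ we have
$$q_{n+i}-q_n=j\omega q_n(\psi_{n+i}-\psi_n)+O(\omega^2),$$
$$\dot q_{n+i}-\dot q_n=j\omega\big[v_n(q_{n+i}-q_n)+(v_{n+i}-v_n)q_{n+i}\big]=O(\omega^2).$$
Thus $\dot z_n=O(\omega^2)$, while $F_nz_n+G_ny_n=0$. Also, by (5),
$$H_nz_n+K_ny_n=K_n^0y_n=j\omega q_n(B\psi)_n+O(\omega^2)=\dot q_n+O(\omega^2).$$
So there is a $C\ge1$, independent of $t$ and $\omega$, such that $\|x(0)\|\le C$ and $\|\dot x-Ax\|\le C\omega^2$ on $[0,t]$.

By (5), $\|Dx(t)\|\ge2\sin(\omega/4)\ge\omega/3$. Put $\Gamma(t)=1+\int_0^t\gamma(s)\,ds$. Variation of constants gives
$$\omega/3\le C\gamma(t)+C\omega^2\Gamma(t).$$
Choose $\omega=1/(6C\Gamma(t))$. Then $\gamma(t)\Gamma(t)\ge1/(36C^2)$, that is, $(\Gamma^2)'\ge1/(18C^2)$. Integrating proves the theorem. ∎

## 4 Serial Pursuit with Long Memory

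We now let the time constants be unbounded. A realization of the filter in Example 2 is
$$\dot q_n=g_n-a_nz_n,\qquad\dot z_n=g_n-2a_nz_n,\qquad0<a_n\le1 . \tag{6}$$
With $w_n=q_n-z_n$, this becomes
$$\dot q_n=(q_{n-1}-q_n)+a_n(w_n-q_n),\qquad\dot w_n=a_n(q_n-w_n). \tag{7}$$
So each car pursues its predecessor and is also drawn weakly toward a running average of its own past positions.

Write (7) as $\dot\xi=Q\xi$, where $\xi=(q,w)$. The matrix $Q$ has nonnegative off-diagonal entries and zero row sums, so $\|e^{Qt}\|=1$. The change of coordinates and its inverse both have norm 2, which gives (S1) with $M=4$. Lemma 1(1), applied to the two equations of car $n$, gives (S2) with $M=4$. Thus (6) is a stable chain for every choice of the $a_n$.

Let $\nu(t)=\|Qe^{Qt}\|$. This function is nonincreasing and $\nu(0)\le4$. Adding the two equations in (7) gives $g_n=\dot q_n+\dot w_n$, and therefore
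$$\gamma(t)\le4\nu(t). \tag{8}$$

### 4.1 One time scale

**Lemma 3.** *Suppose that among any $p$ consecutive cars there is one with $a_n=a$. Then for all $t\ge0$,*
$$\nu(t+20p/a)\le2a+\tfrac14\nu(t).$$

**Proof.** Let $\|\xi(0)\|\le1$. Call the coordinate $w_n$ *slow* if $a_n\le a$. By (7), a slow coordinate satisfies $|\dot w_n|\le2a$ at all times.

Delete the slow rows and columns from $Q$ to get $R$, and delete the slow components from $\dot\xi$ to get $\eta$. Since $\dot\xi$ also solves (7), we have $\dot\eta=R\eta+f$ with $\pm f\le-2aR\mathbf 1$. By Lemma 1(1), started at time $t$, it suffices to show that $e^{RT}\mathbf 1\le\frac14\mathbf 1$ for $T=20p/a$.

Let $m_n\in\{0,\dots,p-1\}$ be the least $m\ge0$ with $a_{n-m}=a$. Define $h$ on the remaining coordinates by
$$h(q_n)=\frac{2p}{a}+2m_n,\qquad h(w_n)=h(q_n)+\frac1{a_n}\quad(a_n>a).$$
Then $0\le h\le(5p/a)\mathbf 1$. The $w_n$-component of $Rh$ is $-1$. The $q_n$-component is
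$$\begin{cases}-2+1,&a_n>a,\\ -2-a_nh(q_n),&a_n<a,\\ 2m_{n-1}-2p,&a_n=a.\end{cases}$$
Hence $Rh\le-\mathbf 1$, and Lemma 1(2) gives the required bound. ∎

### 4.2 All time scales at once

Let $p_1,p_2,\dots$ be powers of two with $\sum_i1/p_i\le1$. Then there are disjoint residue classes, one modulo each $p_i$. This is Kraft's construction [12]. Take the moduli in nondecreasing order. When $p$ comes up, the classes already chosen occupy $\sum p/p_i<p$ residues modulo $p$, the sum being over the earlier moduli. So a free residue remains.

Put $a_n=2^{-i}$ on the $i$th class and $a_n=1$ on any cars left over. Define
$$t_k=20\sum_{i=1}^k2^ip_i .$$
Lemma 3 and induction give $\nu(t_k)\le4\cdot2^{-k}$. By (8),
$$\gamma(t)\le16\cdot2^{-k}\qquad\text{for }t\ge t_k . \tag{9}$$
In Example 2 we have $\sum1/p_k\le\pi^2/12<1$ and $t_k\le160k^22^k$, which proves the rate claimed there. We can also fit the periods to prescribed deadlines.

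**Theorem 2.** *Let $\tau_1,\tau_2,\dots$ be positive numbers with $\sigma=\sum_k2^k/\tau_k<\infty$. Then the $a_n$ can be chosen so that the stable chain (6) satisfies $T_k\le8000\,\sigma\tau_k$ for every $k$.*

**Proof.** For $i\ge1$ put
$$c_i=\sum_{k\ge\max\{1,\,i-4\}}\Big(\frac34\Big)^{k+4-i}\frac{2^k}{\tau_k}.$$
Exchanging the order of summation gives $\sum_ic_i\le4\sigma$. Let $p_i$ be the power of two in $[4\sigma/c_i,\,8\sigma/c_i)$. Then $\sum_i1/p_i\le1$, so the construction above applies.

For $i\le k+4$, keeping only the $k$th term of $c_i$ gives
$$2^ip_i\le128\,\sigma\tau_k\,(2/3)^{k+4-i}.$$
By (9), $T_k\le t_{k+4}\le20\cdot128\cdot3\,\sigma\tau_k<8000\,\sigma\tau_k$. ∎

The improvement is also visible in long finite chains.

**Example 3.** Cut any $N$ consecutive cars out of Example 2 and close them into a ring. This is equivalent to an $N$-periodic chain. If $p_i\le N$, then any $2p_i$ consecutive cars of that chain include one with $a_n=2^{-i}$.

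Fix $0<\varepsilon<1$ and let $k$ be least with $2^k\ge16N/\varepsilon$. For large $N$ we have $p_1,\dots,p_k\le N$, so (9) holds with $2t_k$ in place of $t_k$. From any unit initial state, all cars therefore stay within $\varepsilon$ of each other after time $O(N\log^2N)$. No controller was tuned to $N$. Ordinary cyclic pursuit has a mode with decay rate $1-\cos(2\pi/N)$, and so needs time of order $N^2$.

## 5 A Limit for Every Stable Chain

We now show that the hypothesis of Theorem 2 is necessary.

**Theorem 3.** *Every stable chain satisfies (1). More precisely, if $k_0$ is an integer with $2^{k_0}\ge48e^{2r+6}M^5$, then*
$$\sum_{k>k_0}\frac{2^k}{T_k}\le2^{k_0+1}e^r\|A\| .$$

The idea is to track a bound on the speed at which disturbances of length $1/\kappa$ travel. We show that halving $\kappa$ lowers this bound by about $1/(\kappa T)$, where $T$ is the settling time for a tolerance proportional to $\kappa$. The bound starts finite and cannot become negative.

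### 5.1 Two estimates

The first estimate turns small gaps into a strengthening of (4) for the position rows.

**Lemma 4.** *If $0<\kappa\le1$ and $[P]_{2\kappa}<\infty$, then*
$$[P]_\kappa^2\le\frac{48}{\kappa}\,\|DP\|\,[P]_{2\kappa}.$$

**Proof.** Let $l=\lceil2/\kappa\rceil$, so that $l\le3/\kappa$ and $e^{-\kappa l}<1/4$. Fix $n$ and put
$$E_\beta=\min\big\{|P_{n\beta}|,\ |P_{n\beta}-P_{n-l,\beta}|\big\}.$$
Then $|P_{n\beta}|\le|P_{n-l,\beta}|+E_\beta$. Telescoping over $l$ gaps gives $\sum_\beta E_\beta\le l\|DP\|$. Also $\sum_\beta E_\beta e^{2\kappa|n-\bar\beta|}\le[P]_{2\kappa}$.

If $\bar\beta\ge n$, then $\bar\beta$ is exactly $l$ farther from $n-l$ than from $n$. This and the Cauchy–Schwarz inequality give
$$\sum_{\bar\beta\ge n}|P_{n\beta}|e^{\kappa|n-\bar\beta|}\le\tfrac14[P]_\kappa+\big(l\,\|DP\|\,[P]_{2\kappa}\big)^{1/2}.$$
The sum over $\bar\beta<n$ has the same bound, by comparison with row $n+l$. Add the two bounds, take the supremum over $n$, and move $\frac12[P]_\kappa$ to the left. The result is $[P]_\kappa\le4(l\|DP\|[P]_{2\kappa})^{1/2}$. ∎

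The second estimate passes from the position rows to all rows. It is the only place where (S2) is used.

**Lemma 5.** *For a stable chain and $0<\kappa\le1$,*
$$\|e^{At}\|_\kappa\le e^rM\sup_{0\le s\le t}[e^{As}]_\kappa .$$

**Proof.** Let $\alpha$ be a coordinate of car $n$. The weighted sum along row $\alpha$ of $e^{At}$ is the supremum of $|(e^{At}x(0))_\alpha|$ over finitely supported initial states with $|x_m(0)|\le e^{\kappa|m-n|}$ for all $m$. For such a state,
$$|x_n(0)|\le1,\qquad|q_{n+i}(s)|\le e^{\kappa r}[e^{As}]_\kappa\quad(|i|\le r).$$
Now apply (S2), recalling from (3) that $[e^{As}]_\kappa\ge1$. ∎

### 5.2 Settling uses up speed

Call a real number $V$ a **speed bound at $\kappa$**, where $\kappa>0$, if
$$\|e^{At}\|_\kappa\le e^2Me^{\kappa Vt}\qquad\text{for all }t\ge0 .$$
By (3), every speed bound is nonnegative, and $e^r\|A\|$ is a speed bound at $\kappa=1$.

**Lemma 6.** *Consider a stable chain, with $k_0$ as in Theorem 3. Let $0<\kappa\le1$ and $0<T<\infty$, and suppose $\gamma(t)\le2^{-k_0}\kappa$ for all $t\ge T$. If $V$ is a speed bound at $2\kappa$, then $V-1/(2\kappa T)$ is a speed bound at $\kappa$.*

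**Proof.** By (4) and (S1),
$$\|e^{At}\|_\kappa\le eMe^{\kappa Vt},\qquad t\ge0 . \tag{10}$$
Put $\delta=e^{-r-2}M^{-2}$. The choice of $k_0$ makes $48\cdot2^{-k_0}e^2M\le\delta^2$, so Lemma 4 gives
$$[e^{At}]_\kappa\le\delta e^{\kappa Vt},\qquad t\ge T. \tag{11}$$

At $t=T$, (3) and (11) yield $1\le\delta e^{\kappa VT}$. Therefore, for $t\le T$, (10) implies
$$[e^{At}]_\kappa\le eMe^{\kappa VT}\le eM\delta\,e^{2\kappa VT}.$$
By (11), the last expression also bounds $[e^{At}]_\kappa$ for $T\le t\le2T$. Lemma 5 now gives
$$\|e^{2TA}\|_\kappa\le e^{r+1}M^2\delta\,e^{2\kappa VT}=e^{-1}e^{2\kappa VT}. \tag{12}$$

Write an arbitrary $t\ge0$ as $2mT+s$, with $m$ an integer and $0\le s<2T$. Use (12) $m$ times and (10) once. Since $m>t/(2T)-1$,
$$\|e^{At}\|_\kappa\le e^{-m}\,eMe^{\kappa Vt}\le e^2M\exp\Big(\kappa Vt-\frac t{2T}\Big).\qquad∎$$

**Proof of Theorem 3.** Start with the speed bound $e^r\|A\|$ at $\kappa=1$. For $k=1,2,\dots$, apply Lemma 6 with $\kappa=2^{-k}$ and $T=T_{k+k_0}$, for as long as these times are finite. Speed bounds are nonnegative, so after $m$ steps
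$$\sum_{k=1}^m\frac{2^{k-1}}{T_{k+k_0}}\le e^r\|A\| .$$
If some settling time is infinite, so are all later ones, and they contribute nothing to the sum. Let $m\to\infty$ and multiply by $2^{k_0+1}$. ∎

### 5.3 The attainable rates

Theorems 2 and 3 fit together as follows.

**Theorem 4.**

1. *Let $\tau_k>0$. There is a stable chain with $T_k\le\tau_k$ for all large $k$ if and only if $\sum_k2^k/\tau_k<\infty$.*
2. *Let $\rho$ be continuous on $[1,\infty)$ and strictly decreasing to zero. There is a stable chain with $\gamma(t)=O(\rho(t))$ if and only if*
$$\int_1^\infty\frac{dt}{t^2\rho(t)}<\infty .$$
3. *For every stable chain with finite settling times $T_k$, there is another whose settling times satisfy $T_k'/T_k\to0$.*

*In each case the chain whose existence is asserted can be taken of the form (6).*

**Proof.** (1) Necessity is Theorem 3. For sufficiency, enlarge finitely many $\tau_k$ so that $\sigma\le1/8000$, and apply Theorem 2.

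(2) Choose $k_1\ge1$ with $2^{-k_1}\le\rho(1)$, and define $\tau_k$ for $k\ge k_1$ by $\rho(\tau_k)=2^{-k}$. Then
$$\sum_{k\ge k_1}\frac{2^k}{\tau_k}=\int_1^\infty\Big(\sum_{k\ge k_1,\ 2^k\le1/\rho(t)}2^k\Big)\frac{dt}{t^2}.$$
For large $t$ the inner sum lies between $1/(2\rho(t))$ and $2/\rho(t)$. So the series converges exactly when the integral in the statement does.

Suppose $\gamma=O(\rho)$. After rescaling $\rho$ we may assume $\gamma\le\rho$ for large $t$, and then $T_k\le\tau_k$ for large $k$. Conversely, if $T_k\le\tau_k$, then $\gamma\le2^{-k}\le2\rho$ on $[\tau_k,\tau_{k+1}]$. Now use part 1.

(3) Let $\sigma_k=\sum_{i\ge k}2^i/T_i$, which tends to zero by Theorem 3. Put $\tau_k=T_k\sqrt{\sigma_k}$. Then
$$\frac{2^k}{\tau_k}=\frac{\sigma_k-\sigma_{k+1}}{\sqrt{\sigma_k}}\le2\big(\sqrt{\sigma_k}-\sqrt{\sigma_{k+1}}\big),$$
so part 1 applies. ∎

For instance, a stable chain can attain $t^{-1}(\log t)^{1+\varepsilon}$ for any $\varepsilon>0$. None attains $t^{-1}\log t$, or even $t^{-1}\log t\,\log\log t$.

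### 5.4 Two of the hypotheses

Our definition of $\gamma$ allows nonzero initial controller states. For a natural class of chains, the lower bound survives if the controllers start at rest. Call a chain **cooperative** if its matrix has nonnegative off-diagonal entries in the coordinates $(q_n,\ q_n\mathbf 1-z_n)$, as in (7).

**Lemma 7.** *For a cooperative chain, (1) holds even when the settling times are defined using only initial states with $z(0)=0$.*

**Proof.** Work in the new coordinates. The row sums of the chain's matrix are zero, so (S1) and (S2) hold with $M=1$ by Lemma 1, and the transition matrix $P$ at time $t$ is nonnegative. When $z(0)=0$, the map $q(0)\mapsto q(t)$ has matrix $\tilde P_{nm}=\sum_{\bar\beta=m}P_{n\beta}$. Nonnegativity gives $[\tilde P]_\kappa=[P]_\kappa$ for every $\kappa$.

The worst gap entered the proof of Theorem 3 only through (11). That estimate now follows by applying Lemma 4 to $\tilde P$. ∎

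Time invariance, on the other hand, cannot be dropped.

**Example 4.** Give the cars a common clock, and in (6) take $a_n=a(t)=2/(2+t)$ for every $n$. Equation (7) still holds, and its transition matrix is still nonnegative with unit row sums. So $\|z(t)\|\le4$ whenever $\|x(0)\|\le1$.

The velocity $u=g-az$ satisfies $\dot u=(U-I-aI)u+(a^2-\dot a)z$, that is,
$$\frac d{dt}\big[(2+t)^2u\big]=(U-I)\big[(2+t)^2u\big]+6z .$$
Since $\|e^{(U-I)t}\|=1$ and $\|u(0)\|\le3$, we get $(2+t)^2\|u(t)\|\le12+24t$. Hence $\|g(t)\|\le32/(2+t)$. Thus $T_k\le32\cdot2^k$, and (1) fails.

## 6 Literature review

The $\ell^\infty$ formulation and the uniform decay of the gaps in serial pursuit are from [1]. The closest later work is that of Paunonen and Seifert. They proved that the rate for serial pursuit is exactly $t^{-1/2}$ [2], [3]. For a class of identical vehicles of higher order they obtained $\|\dot x(t)\|=O((\log t/t)^{1/m})$, where $m\ge2$ is even [2], and they removed the logarithm in a subclass with $m=2$ [4]. Our (S1) and (S2) correspond to their assumptions (A5) and (A3) in [2]. Those papers analyse given chains, whereas Theorems 1 and 4 range over all designs in a class. We know of no earlier form of (1).

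Theorem 1 has a finite relative in the quadratic lower bound of Olshevsky and Tsitsiklis [5] for memoryless averaging on a line graph. Added memory is known to reduce quadratic time to linear time when it is tuned to the size of the network [6], [7]. An infinite chain has to be tuned to every size at once, and Theorem 4 gives the cost of doing so.

Mistuning of platoons was studied by Barooah, Mehta and Hespanha [8]. Pates [9] gave the cars geometrically spaced time scales in order to prevent disturbance amplification in predecessor following. That is the nearest precedent for Section 4, although each of his time scales is used once and his criterion is an $H^\infty$ norm. Equation (7) can also be read as a random walk among traps of many depths, as in Bouchaud's model [10]. Dungey [11] showed that subordination by suitable heavy-tailed laws yields $1/t$ decay of time differences. Applied to the shift, his construction has infinite sensing range.

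Several tools are borrowed. The packing of residue classes is Kraft's [12], and exponential weights go back to Combes and Thomas [13]. Lemma 2 was suggested by the Fredholm theory of band operators on the line [14], and waves with a corrected phase are a familiar device in homogenization. The gain in Example 4 is modelled on the vanishing damping of accelerated gradient flows [15].

## 7 Conclusion

The rate $t^{-1/2}$ of serial pursuit cannot be improved by local linear controllers with bounded coefficients and short memory. With one slow state per car it can be improved almost to $t^{-1}$. Among stable chains the exact boundary is (1), and no design has an optimal order of decay.

These results concern the gaps and do not assert that the positions converge. We have not tried to make the constants small. We do not know whether (1) holds without (S2), for controllers that exchange messages, or for non-cooperative controllers started at rest.

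## References

[1] A. Feintuch and B. Francis. Infinite chains of kinematic points. *Automatica*, 48:901–908, 2012. arXiv:1108.4191.

[2] L. Paunonen and D. Seifert. Asymptotics for infinite systems of differential equations. *SIAM J. Control Optim.*, 55, 2017. arXiv:1511.05374.

[3] L. Paunonen and D. Seifert. Asymptotic behaviour in the robot rendezvous problem. *Automatica*, 79, 2017. arXiv:1604.05553.

[4] L. Paunonen and D. Seifert. Asymptotic behaviour of coupled systems in discrete and continuous time. *J. Dynam. Differential Equations*, 30, 2018. arXiv:1605.04753.

[5] A. Olshevsky and J. N. Tsitsiklis. A lower bound for distributed averaging algorithms on the line graph. *IEEE Trans. Automat. Control*, 56, 2011.

[6] P. Diaconis, S. Holmes, and R. M. Neal. Analysis of a nonreversible Markov chain sampler. *Ann. Appl. Probab.*, 10, 2000.

[7] A. Olshevsky. Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control. arXiv:1411.4186, 2014.

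[8] P. Barooah, P. G. Mehta, and J. P. Hespanha. Mistuning-based control design to improve closed-loop stability margin of vehicular platoons. *IEEE Trans. Automat. Control*, 54:2100–2113, 2009.

[9] R. Pates. Exploiting heterogeneity in the decentralised control of platoons. arXiv:2406.07271, 2024.

[10] J.-P. Bouchaud. Weak ergodicity breaking and aging in disordered systems. *J. Physique I*, 2, 1992.

[11] N. Dungey. Subordinated discrete semigroups of operators. *Trans. Amer. Math. Soc.*, 363:1721–1741, 2011.

[12] L. G. Kraft. *A device for quantizing, grouping, and coding amplitude-modulated pulses.* Master's thesis, MIT, 1949.

[13] J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 34, 1973.

[14] S. N. Chandler-Wilde and M. Lindner. Sufficiency of Favard's condition for a class of band-dominated operators on the axis. *J. Funct. Anal.*, 254, 2008.

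[15] W. Su, S. Boyd, and E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *J. Mach. Learn. Res.*, 17, 2016.
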